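# Near-optimal receding-horizon coordination of multi-leg trips on vertex-transitive and grid networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In many guidepath-based systems, and in quantum processors in particular, the traveling agents must execute a long program of pairwise meetings. Such programs are commonly scheduled a few legs at a time. We determine, up to polylogarithmic factors, how much is lost in this way and how far ahead a controller must look. In our model operations take unit time, the scheduler chooses where they occur, and neighboring stations can exchange their agents in constant time. The network is any connected vertex-transitive graph, or any grid of fixed dimension, with $n$ stations and diameter $D$. We show that (i) a greedily computed "light-cone" bound is within a factor $O(\log^6 n)$ of the optimal makespan of every program; (ii) a randomized polynomial-time controller that sees only the next $H$ layers of the program is within a factor $O(\log^6 n+(D/H)\log^5 n)$ of the clairvoyant optimum; and (iii) every controller with this look-ahead loses a factor $\Omega(D/H)$. It follows that, on these networks, the sizes of the balls determine the optimal makespan of every program, up to a polylogarithmic factor and an additive term of the order of the diameter.

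## 1 Introduction

The problem addressed in this paper is the following. A set of agents circulates on a network of limited capacity. Each agent has a sequence of operations to perform, and some operations require two agents to meet. We want to route the agents, and to choose the time and place of every operation, so that the whole program ends as early as possible. When the agents are ions in a maze of traps, this is the shuttling problem for a quantum circuit. When they are qubits moved by SWAP gates, it is minimum-depth qubit routing.

Daugherty, Reveliotis and Mohler [6] studied a single leg of such traffic, in which each agent has one destination, and they computed Lagrangian lower bounds for it. For multi-leg trips they proposed a receding-horizon scheme driven by the agents' immediate destinations, and they left its development to future work. Their plan raises two questions about the full problem. Is there an efficiently computable lower bound that is always close to the optimum? And can a controller that sees only the near future come close to that optimum?

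The published guarantees known to us concern either one leg [2, 8] or the worst program for a given network [23]. The latter results route one layer of operations at a time. Their approximation ratio is of the order of the time needed for an arbitrary permutation of the agents, which is $\Theta(n)$ on a path and $\Theta(\sqrt n)$ on a square grid.

We answer both questions when the meeting places are left to the scheduler and the network is *homogeneous*. By this we mean that it is a connected vertex-transitive graph, of any degree, or a grid of fixed dimension. The class contains all connected Cayley graphs, and every station may be occupied. For $n$ stations and diameter $D$, the results are as follows.

1. **A nearly tight bound.** The agents that can influence an operation within $r$ periods must fit in a ball of radius $r$. Applying this observation greedily gives a lower bound $\theta$. Every program has a schedule of length $O(\theta\log^6 n)$, and one can be found in expected polynomial time (Theorem 4.6).
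2. **The value of look-ahead.** The best competitive ratio of a controller that sees $H$ layers ahead is $1+D/H$, up to a factor $O(\log^6 n)$ (Theorems 4.8 and 5.1).
3. **Only volume growth matters.** After a start-up time of the order of its diameter times $\log^6 n$, a homogeneous network runs every program at most $O(\log^6 n)$ times slower than any network whose balls are no larger (Corollary 4.7).

The upper bounds are proved for every connected network, in terms of two network parameters. Homogeneity is used only to bound these parameters.

Section 2 defines the problem and the two parameters. Section 3 develops the lower bound. Section 4 constructs the schedules and the controller. Section 5 gives an example that defeats every short horizon. Section 6 positions the results in the literature, and Section 7 concludes.

## 2 The considered scheduling problem: Detailed description and network parameters

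### 2.1 A detailed description of the problem

The network is a connected graph $G=(V,E)$ with $n\ge2$ vertices, called *stations*, and diameter $D$. We set $\ell=\lceil\log_2 n\rceil+1$. Every station has one *berth*. At time $0$ each agent $a$ is in the berth of its *home* station $s_a$, and the homes are distinct.

A *program* $\Pi$ is a finite nonempty list of *operations*, each with one or two participating agents. Operations with a common participant must be executed in the listed order. Time is discrete. We require only three properties of the traffic rules, for some constants $b,\kappa\ge1$.

- **(R1)** A station never contains more than $b$ agents.
- **(R2)** In one period an agent stays in its station or moves to an adjacent one. An operation takes one period, during which its participants stay in equal or adjacent stations.
- **(R3)** When the agents are in distinct berths, the following *elementary step* can be performed in $\kappa$ periods. On each edge of a chosen matching, either the contents of the two berths are exchanged, or their agents execute an operation and return to their berths. Agents in unmatched stations may execute single-agent operations.

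Qubit routing with SWAP gates is the case $b=\kappa=1$. The zone-controlled traffic of [6], in which agents cannot pass each other, is covered when $G$ has bounded degree and the junctions have sidetracks. Let a station consist of a junction, one zone of each incident link, and two dead-end zones, one of which is the berth. For an exchange, one agent waits in the second dead end while the other takes its berth. For an operation, one agent visits the berth of the other, which serves as a shared destination.

The *makespan* of a schedule is the completion time of its last operation, and $w^*$ denotes the minimum makespan. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $b$, $\kappa$ and, for grids, the dimension. Our algorithms are randomized and run in expected polynomial time. Their makespan guarantees hold with certainty.

A *leg* $g\to g'$ joins two consecutive operations of an agent. We write $g\preceq g'$ if there is a directed path of legs, possibly empty, from $g$ to $g'$. For a set $S$ of operations we use the following terms.

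- Its *width* is the number of agents participating in it.
- Its *height* is the size of its longest chain.
- The *past* of $g\in S$ is $P_S(g)=\{g'\in S:g'\preceq g\}$.
- Its *components* are the connected components of the undirected graph formed by the legs inside $S$.
- $S$ is *convex* if $g\preceq g'\preceq g''$ and $g,g''\in S$ imply $g'\in S$.

Comparable members of a convex set lie in the same component. Hence *distinct components of a convex set have no agent in common*. A function on $S$ is *monotone* if it is nondecreasing with respect to $\preceq$. On a convex set, the preimage of an interval under a monotone function is convex.

A *controller with look-ahead $H\ge1$* knows the network, the homes and the history. Of the set $S$ of unexecuted operations, it sees only those $g$ for which $P_S(g)$ has height at most $H$, together with their participants and precedence relations. For $H=1$ it sees just the operations that are ready.

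### 2.2 Two parameters of the network

Let $B_{\min}(r)$ and $B_{\max}(r)$ be the smallest and the largest number of stations in a ball of radius $r$. Define

$$U(r)=b\,B_{\max}(r),\qquad \gamma=\max_{r\ge0}\frac{U(r)}{B_{\min}(r)}. \tag{1}$$

No ball of radius $r$ can contain more than $U(r)$ agents, and $\gamma$ measures the non-uniformity of the network.

The second parameter concerns a single leg. To *serve* a family of disjoint pairs of stations means either to exchange the berth contents of each pair, or to execute an operation on the two agents of each pair and return them. All other agents must end where they started. We let $\alpha\ge1$ be a number such that, for each integer $r\ge1$, any family of disjoint pairs at distance at most $r$ can be served in $\alpha r$ periods, by a schedule computable in expected polynomial time.

To bound $\alpha$ we use the theorem of Leighton, Maggs and Rao [12], in its algorithmic form [13]. Suppose that packets follow edge-simple paths of length at most $k$ in a directed network, with at most $k$ paths on any edge. Then one can compute a schedule of $O(k)$ steps in which each edge carries at most one packet per step and at most a constant number $Q$ of packets wait at the end of any edge. Packets that have not started or have already finished are not counted.

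**Lemma 2.1.** *Let $G$ be homogeneous. Suppose that some disjoint pairs of stations are joined by given walks of length at most $k$, and that each station lies on at most $k$ of these walks. Then the pairs can be served in $O(k)$ periods.*

*Proof:* We first find a spanning tree of maximum degree at most $4$. A grid has a Hamiltonian path. A connected vertex-transitive graph of degree $\Delta$ is $\Delta$-edge-connected [10, Lemma 3.3.3]. Counting the edges into a nonempty set $X\subseteq V$ then shows that $G-X$ has at most $|X|$ components. By Win's theorem [22], a connected graph in which every $G-X$ has at most $|X|+2$ components has a spanning tree of maximum degree at most $3$. The algorithm of [9] finds a spanning tree whose maximum degree exceeds the minimum by at most one.

Put $s=4Q+5$. We may assume $n\ge s$, since otherwise the claim is trivial. Repeatedly cut off a minimal rooted subtree with at least $s$ vertices, and merge the final remainder with an adjacent part. This partitions $V$ into connected *clusters* with between $s$ and $5s$ stations. By greedy coloring, split the pairs into $O(1)$ classes so that each cluster meets at most one pair of each class. We treat the classes in turn.

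Call the berth contents of the pairs in the class *marked*, whether they are agents or vacancies. Shorten each walk to a sequence $K_1,\dots,K_m$ of distinct, consecutively adjacent clusters. Consider an auxiliary bidirected star with center $o$ and one leaf per cluster. Assign to the pair a packet with the edge-simple path $o,K_1,o,K_2,\dots,K_m$, and apply the cited theorem. Regard a packet as located in the cluster whose star edge it last traversed, or in $K_1$ if it has not started.

We move the first marked item of each pair along with its packet, and we keep the second in its cluster. After each packet step a cluster holds at most $2Q+2$ marked items. It therefore holds fewer than $s$ while a step is being simulated. A move is made by transposing the item with an unmarked item of the next cluster. This takes $O(1)$ elementary steps inside the two clusters. Each cluster is involved in $O(1)$ moves per packet step, so a packet step takes $O(1)$ periods.

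Finally the two items of each pair share a cluster. Transpose them, or execute their operation, and then undo all the earlier exchanges in reverse order. This serves the class and restores everything else. □

**Proposition 2.2.** *For connected vertex-transitive graphs, $\gamma=b$ and one can take $\alpha=O(\ell)$. For grids of fixed dimension, $\gamma=O(1)$ and one can take $\alpha=O(1)$.*

*Proof:* Let $G$ be vertex-transitive. The value of $\gamma$ is immediate. Given $r$, define probability distributions on $V$ by

$$\mu_x(z)=Z^{-1}e^{-\operatorname{dist}(x,z)/r}.$$

The normalizer $Z\ge1$ is the same for all $x$. Thus $\mu_x\le e\,\mu_y$ whenever $\operatorname{dist}(x,y)\le r$. Also, $\mu_x$ puts mass at most $n^{-2}$ beyond distance $3r\ln n$ from $x$.

Independently for each pair $(x,y)$, draw $z$ from $\mu_x$, and join both $x$ and $y$ to $z$ by uniformly random shortest paths. Let $p_{u,z}(v)$ be the probability that such a path from $u$ to $z$ contains $v$. Since the pairs are disjoint, the expected number of walks through $v$ is at most

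$$e\sum_{u,z\in V}\mu_u(z)\,p_{u,z}(v).$$

By transitivity this sum does not depend on $v$. Averaging over $v$ shows that it equals $e\sum_z\mu_u(z)(\operatorname{dist}(u,z)+1)=O(r\ell)$, for any $u$. By the Chernoff and union bounds, with probability at least $1/2$ all lengths and all station loads are $O(r\ell)$. Repeat until this happens, and apply Lemma 2.1.

Now let $G$ be a product of $p$ paths with $m_1,\dots,m_p$ vertices. For integer $r$, a ball of radius $r$ has between $\prod_i\min(\lfloor r/p\rfloor+1,m_i)$ and $\prod_i\min(2r+1,m_i)$ stations. Hence $\gamma=O(1)$.

Cut each coordinate either at the even or at the odd multiples of $r$. This gives $2^p$ partitions into boxes of side at most $2r$, and every pair at distance at most $r$ lies in a box of one of them. Any permutation of such a box takes $O(r)$ elementary steps [1]. This serves the exchanges. For operations, place partners consecutively on a Hamiltonian path of the box, operate, and undo the permutation. □

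## 3 A light-cone relaxation and the corresponding lower bound

Our relaxation retains only two features of the problem: influence travels at unit speed, and a ball holds a limited number of agents. Call an operation $g$ of a convex set $S$ *$r$-small in $S$* if $P_S(g)$ has height at most $r$ and width at most $U(r)$.

**Lemma 3.1.** *Let $c(g)$ be the completion time of $g$ in a feasible schedule.*

*(a) For integers $t\ge0$ and $r\ge1$, every operation of $S=\{g:t<c(g)\le t+r\}$ is $r$-small in $S$.*

*(b) The homes of the agents of $P_\Pi(g)$ are within distance $2c(g)$ of each other.*

*Proof:* Let $v$ be the station of a fixed participant of $g$ at time $c(g)$. Let agent $a$ participate in some $g'\preceq g$ with $c(g')>t$. Give $a$ a marker at time $t$, and pass it along a path of legs from $g'$ to $g$, handing it over during operations. By (R2) the marker crosses at most one edge per period. So at time $t$ agent $a$ is within distance $c(g)-t$ of $v$.

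Together with (R1), this gives the width bound in (a). The height bound holds because $c$ strictly increases along legs. Taking $t=0$ gives (b). □

We now run the program greedily under this relaxation. Remove from $S$ all its $r$-small operations, then all the $r$-small operations of the remainder, and so on. The removed sets are the *$r$-phases* of $S$. Each is downward closed in the current remainder. Each is also nonempty, since $U(r)\ge2$.

Let $N_r(S)$ be the number of phases, and let $\varphi_r(g)\ge1$ be the index of the phase containing $g$. The function $\varphi_r$ is monotone. By induction on the phases, it does not change if $S$ is replaced by a downward closed subset containing $g$.

**Lemma 3.2.** *Let a convex set $S$ be partitioned into $S_1,S_2,\dots$ so that the index of the part is monotone and every operation is $r$-small in its own part. Then $\varphi_r\le i$ on $S_i$.*

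*Proof:* By induction, the first $i-1$ phases remove $S_1,\dots,S_{i-1}$. The remaining past of any remaining $g\in S_i$ is then contained in $P_{S_i}(g)$. So $g$ is removed in phase $i$. □

Define the *spread* $R(S)$ as the largest distance between the homes of two agents that participate in a common past $P_S(g)$. The *light-cone bound* is

$$\theta=\max\Big\{\tfrac12R(\Pi),\ \max_{r}\big[r\,(N_r(\Pi)-1)+1\big]\Big\}, \tag{2}$$

where $r$ ranges over the powers of two $1,2,4,\dots$ not exceeding $D$. It is computable in polynomial time.

**Proposition 3.3.** $\theta\le w^*$.

*Proof:* Cut an optimal schedule into blocks of $r$ periods. Lemmas 3.1(a) and 3.2 give $N_r(\Pi)\le\lceil w^*/r\rceil$, so $r(N_r(\Pi)-1)<w^*$. Lemma 3.1(b) gives $R(\Pi)\le2w^*$. □

## 4 Constructing schedules that approach the bound

There are two obstacles to turning the phases into a schedule. First, the small pasts within a phase overlap, and their union can be a single component involving all the agents. Second, the phases for different values of $r$ need not be aligned with each other. Sections 4.1 and 4.2 remove these obstacles in turn.

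### 4.1 Splitting a phase into independent pieces

**Lemma 4.1.** *Let $M=48\ell(2\ell+1)$, and let $F$ be a convex set of height at most $n$. One can compute a monotone function $\chi:F\to\{0,\dots,M-1\}$ such that each component of each level set of $\chi$ is contained in $P_F(z)$ for some $z\in F$.*

*Proof:* Each agent participates in at most $n$ operations of $F$, so $|F|\le n^2$. Let $f(g)=\{z\in F:g\preceq z\}$. Put $g$ in class $i$ if $2^i\le|f(g)|<2^{i+1}$. Then $0\le i\le2\ell$.

For each $i$, form $Z_i\subseteq F$ by keeping each operation independently with probability $\min(1,4\ell/2^i)$. For $g$ in class $i$, let $k(g)=|f(g)\cap Z_i|$. This count vanishes with probability at most $e^{-4\ell}$. Its mean is at most $8\ell$, so by the Chernoff bound it exceeds $48\ell$ with probability at most $2^{-48\ell}$. Hence, with probability at least $1/2$, we have $1\le k(g)\le48\ell$ for all $g$. Repeat the sampling until this holds.

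Rank the $M$ possible pairs $(i,k)$ in decreasing lexicographic order, and let $\chi(g)$ be the rank of the pair of $g$. Along a leg the set $f$ can only shrink, so $\chi$ is monotone.

Suppose that $\chi$ has the same value at the two ends of a leg. Then the two sets $f\cap Z_i$ are nested and of equal size, so they are equal. Thus $f(g)\cap Z_i$ is one and the same nonempty set throughout a component of a level set. Any of its elements serves as $z$. □

### 4.2 A single clock for all scales

Fix a nonempty convex set $S$ and an integer $J\ge0$ with $2^J\le D$. For each $j\le J$, the $2^j$-phases of $S$ are convex and have height at most $2^j$. Apply Lemma 4.1 to each of them, and let $\chi_j$ be the resulting function on $S$. Define

$$\psi_j(g)=M\big(\varphi_{2^j}(g)-1\big)+\chi_j(g),\qquad \tau(g)=\sum_{j=0}^J2^j\psi_j(g). \tag{3}$$

The functions $\psi_j$ and $\tau$ are monotone, and

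$$0\le\tau<M\Sigma,\qquad\text{where}\quad\Sigma=\sum_{j=0}^J2^jN_{2^j}(S). \tag{4}$$

We use $\tau$ as a clock. Because the scales are added in Eq. (3), the factor $M$ is paid only once. A recursive application of Lemma 4.1 would pay it again at every scale.

A *$j$-window* is a level set of $\lfloor\tau/2^j\rfloor$, and a *$j$-piece* is a component of a $j$-window. Windows are convex, so the pieces of one window have disjoint sets of agents. For $j\ge1$, a $j$-window is the union of two consecutive, possibly empty, $(j-1)$-windows. Every $(j-1)$-piece lies in one $j$-piece.

**Lemma 4.2.** *Every $j$-piece has width at most $U(2^j)$, and the homes of its agents are within distance $R(S)$ of each other. Every $0$-piece is a single operation.*

*Proof:* For a leg $g\to g'$ inside a $j$-window, the monotonicity of all the terms of $\tau$ gives

$$0\le2^j\big(\psi_j(g')-\psi_j(g)\big)\le\tau(g')-\tau(g)<2^j.$$

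So the integer-valued function $\psi_j$ is constant on each $j$-piece. By Lemma 4.1, the piece lies in $P_F(z)$ for some $2^j$-phase $F$ and some $z\in F$. By the definition of a phase, this set has width at most $U(2^j)$ and height at most $2^j$. It is also contained in $P_S(z)$. All three claims follow. □

### 4.3 A hierarchy of cells in the network

The pieces will be stored in nested regions of the network that are somewhat larger than the pieces themselves.

**Lemma 4.3.** *If $k,r$ are positive integers with $6kr\le D$, then $B_{\min}(3kr)\ge kB_{\min}(r)$.*

*Proof:* From any station $v$ there is a shortest path of length at least $D/2\ge3kr$. Take its stations at distances $0,3r,\dots,3(k-1)r$ from $v$. The balls of radius $r$ around them are disjoint and lie within distance $3kr$ of $v$. □

For the rest of this section, put $q=\lceil4\gamma\ell\rceil$.

**Lemma 4.4.** *Suppose that $2^J\le D/(6q)$. One can compute partitions $\mathcal C_0,\dots,\mathcal C_J$ of $V$, each refining the next, such that every cell $C\in\mathcal C_j$ has diameter $O(q2^j)$ in $G$ and satisfies*

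$$U(2^j)\le\frac{|C|}{4\ell}. \tag{5}$$

*Proof:* Let $Y_0=V$. Let $Y_i$ be a maximal subset of $Y_{i-1}$ with pairwise distances at least $8^i$. Give each point of $Y_{i-1}$ a nearest point of $Y_i$ as its parent. The sets of descendants in $Y_0$ of the points of $Y_i$ partition $V$, and these partitions are nested. A station is within distance $\frac87\cdot8^i$ of its ancestor in $Y_i$.

For $i\ge1$, the cell of $y\in Y_i$ contains the ball of radius $8^{i-1}$ around $y$. Indeed, a station in this ball has its ancestor in $Y_{i-1}$ within distance $\frac{15}7\cdot8^{i-1}<8^i/2$ of $y$. The parent of that ancestor must therefore be $y$.

Let $\mathcal C_j$ be the partition for the least $i$ with $8^{i-1}\ge3q2^j$. The diameter bound follows. Lemma 4.3 and Eq. (1) give $|C|\ge qB_{\min}(2^j)\ge4\ell\,U(2^j)$. □

Every permutation of a finite set is a product of two involutions of that set. Therefore the berth contents of all the cells of $\mathcal C_j$ can be permuted within their cells, arbitrarily and simultaneously, in $O(\alpha q2^j)$ periods.

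### 4.4 Executing a convex set of operations

**Proposition 4.5.** *Let $S$ be a nonempty convex set of unexecuted operations whose predecessors outside $S$ have been executed. Let all agents be in their home berths, and let $2^J\le D/(6q)$. One can compute a schedule that executes $S$ and returns all agents home in*

$$O\Big(\alpha\,\ell^3\,\Sigma\,\big(\gamma\ell+2^{-J}R(S)\big)\Big) \tag{6}$$

*periods, with $\Sigma$ as in Eq. (4). The computation uses no operations outside $S$.*

*Proof:* We process the $J$-windows in increasing order. Since $\Sigma\ge2^J$, there are at most $2M\Sigma/2^J$ of them. It therefore suffices to execute one window, and return the agents home, in $O(\alpha\ell(q2^J+R(S)))$ periods.

*Step 1: Assigning the $J$-pieces to cells.* For a piece $P$ of the window and a cell $C\in\mathcal C_J$, let $x_{P,C}$ count the agents of $P$ whose homes are in $C$. The row sums are the widths of the pieces, and the column sum of $C$ is at most $|C|$.

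Shift amounts alternately around cycles of positive entries until the bipartite support of $x$ is a forest. This preserves all row and column sums. Root each tree at a cell. Assign a piece that has children to one of its child cells, and any other piece to its parent.

A cell then receives some pieces that are counted fully in its column, and at most one further piece. By Lemma 4.2 and Eq. (5), each piece has width at most $|C|/4$, so the total width assigned to $C$ is at most $5|C|/4$. Split these pieces greedily into at most five groups, each of total width at most $|C|/2$.

The $i$-th groups of all the cells form the $i$-th *batch*. There is no precedence between distinct pieces of a window, so the batches can be executed one after another. Fix a batch, and call its agents *active*.

*Step 2: Gathering the active agents.* Reserve for each active agent two stations in the cell assigned to its piece, with all the reserved stations distinct. That cell contains the home of some agent of the piece. Hence the two stations are within distance $R(S)+O(q2^J)$ of the agent's home.

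Call an active agent *settled* if it is in one of its own reserved stations. If $k$ active agents are unsettled, their $2k$ reserved stations hold at most $k$ active agents. So at least $k/2$ of the unsettled agents have a reserved station that holds no active agent. Exchange each of them with the contents of such a station. These pairs are disjoint, and the agents that remain unsettled are still at home.

After at most $\ell$ rounds all active agents are settled. This takes $O(\alpha\ell(q2^J+R(S)))$ periods.

*Step 3: Executing the batch.* Put $\eta_j=\frac12+\frac{J-j}{4\ell}$, so that $\eta_j\le\frac34$ for $0\le j\le J$. Let $W$ be the part of a $j$-window that belongs to the batch. Call $W$ *placed* if

- the agents of each $j$-piece of $W$ lie in a single cell of $\mathcal C_j$, and
- the pieces in any cell $C\in\mathcal C_j$ have total width at most $\eta_j|C|$.

After Step 2 the batch is placed, with $j=J$. We show by induction on $j$ that a placed $W$ can be executed, with all berth contents restored afterwards, in $T_j=O(\alpha q2^j(j+1))$ periods.

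For $j=0$ the pieces are single operations with disjoint participants, and partners are at distance $O(q)$. They are served in $O(\alpha q)$ periods.

For $j\ge1$, treat the two halves $W'$ of $W$ in order. In a cell $C\in\mathcal C_j$, the $(j-1)$-pieces of $W'$ have total width at most $\eta_j|C|$. Assign them one at a time, each to a subcell $C'\in\mathcal C_{j-1}$ of $C$ whose current load is less than $\eta_j|C'|$. Such a subcell exists as long as a piece is unassigned. By Lemma 4.2 and Eq. (5), the final load of $C'$ is at most

$$\eta_j|C'|+\frac{|C'|}{4\ell}=\eta_{j-1}|C'|\le|C'|.$$

A permutation within the cells of $\mathcal C_j$ therefore places $W'$. Apply it, execute $W'$ by induction, and undo the permutation. This gives $T_j\le2T_{j-1}+O(\alpha q2^j)$, which proves the claim. The operations of the batch are executed in increasing order of $\tau$, so all precedence constraints are observed.

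*Step 4: Returning home.* Undo the exchanges of Step 2.

Since $J+1\le\ell$, each batch takes $O(\alpha\ell(q2^J+R(S)))$ periods, as required. □

### 4.5 The tightness of the bound and its implications

If $D<6q$, Proposition 4.5 does not apply, and it is not needed. In that case we repeatedly serve all the ready operations. This *layer rule* uses look-ahead $1$. It finishes in $N_1(\Pi)\le\theta$ rounds of $O(\alpha D)=O(\alpha\gamma\ell)$ periods each.

**Theorem 4.6.** *For every connected network and every program, one can compute a schedule of makespan $O(\alpha\gamma\ell^5)\,\theta$. In particular,*

$$\theta\le w^*\le O(\log^6 n)\,\theta$$

*on connected vertex-transitive graphs. On grids of fixed dimension the factor is $O(\log^5 n)$.*

*Proof:* We may assume $D\ge6q$. Apply Proposition 4.5 to $\Pi$, with the largest $J$ such that $2^J\le\min(\theta,D/(6q))$. By Eq. (2), each term of $\Sigma$ is at most $2\theta$, so $\Sigma\le2\ell\theta$. Since $R(\Pi)\le\min(2\theta,D)$, we also have $2^{-J}R(\Pi)=O(q)$. Substitute these estimates in Eq. (6), and use Propositions 2.2 and 3.3. □

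Apart from the spread, which is at most $D$, the bound $\theta$ depends on the network only through the function $U$. This lets us compare networks that have no structural resemblance.

**Corollary 4.7.** *Let $G$ be homogeneous, with $n$ stations and diameter $D$. Let $G'$ be any connected network such that $U_{G'}(r)\le U_G(\lambda r)$ for all $r\ge1$, where $\lambda\ge1$. Then, for every program and any choice of homes in the two networks,*

$$w^*_G=O(\log^6 n)\,\big(\lambda\,w^*_{G'}+D\big).$$

*Proof:* Round $\lambda$ up to a power of two, and take an optimal schedule on $G'$. Let $r$ be a power of two. If $r\ge\lambda$, cut the schedule into blocks of $r/\lambda$ periods. Otherwise cut it into single periods. In both cases every operation is $r$-small in its block with respect to $G$, by Lemma 3.1(a) in the first case and by $U_G(r)\ge2$ in the second.

Lemma 3.2 then gives $r(N_r(\Pi)-1)<\lambda w^*_{G'}$. So the bound $\theta$ for $G$ is at most $\lambda w^*_{G'}+D$, and Theorem 4.6 applies. □

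### 4.6 The complete receding-horizon algorithm

The phase index of an operation depends only on its past. A controller can therefore identify a set that contains everything an optimal schedule could do in its next $h$ periods. By Proposition 4.5, it can afford to execute that entire set.

If $D<6q$, the controller uses the layer rule. Otherwise it proceeds as follows.

1. **Initialization:** Let $h^*$ be the largest power of two not exceeding $\min(H,D/(6q))$. Set $t_0=0$.

2. **Main iteration,** for $i=1,2,\dots$, while operations remain:

   (a) Set $h_i=\min(2^{i-1},h^*)$ and $t_i=t_{i-1}+h_i$.

   (b) Let $Y$ consist of the unexecuted operations whose unexecuted past has height at most $h_i$. Compute the $r$-phases of $Y$ for $r=1,2,4,\dots,h_i$.

   (c) Let $S_i$ consist of those $g\in Y$ such that $\varphi_r(g)\le h_i/r$ for all these $r$, and such that the homes of the agents of $P_Y(g)$ are within distance $2t_i$ of each other.

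   (d) If $S_i$ is nonempty, execute it by Proposition 4.5, with $2^J=h_i$.

**Theorem 4.8.** *On every connected network, this controller uses look-ahead at most $H$, runs in expected polynomial time, and completes every program within*

$$O\Big(\alpha\gamma\ell^5+\alpha\ell^4\,\frac{\min(w^*,D)}{H}\Big)\,w^*$$

*periods. Its competitive ratio is thus $O(\log^6 n+(D/H)\log^5 n)$ on connected vertex-transitive graphs, and $O(\log^5 n+(D/H)\log^4 n)$ on grids of fixed dimension.*

*Proof:* The layer rule was treated in Section 4.5, so let $D\ge6q$. The set $Y$ is visible because $h_i\le H$. It is downward closed among the unexecuted operations, and so is $S_i$. Hence Proposition 4.5 applies.

Passing from $Y$ to $S_i$ does not change the phase indices. So $N_r(S_i)\le h_i/r$, and $\Sigma\le\ell h_i$. Also $R(S_i)\le\min(2t_i,D)$. By Eq. (6), iteration $i$ takes

$$O\big(\alpha\ell^4(\gamma\ell\,h_i+\min(t_i,D))\big) \tag{7}$$

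periods.

Let $c$ give the completion times of an optimal schedule. We claim that after iteration $i$ every operation with $c(g)\le t_i$ has been executed. By induction, the operations remaining before iteration $i$ have $c>t_{i-1}$. Let $g$ be one of them, with $c(g)\le t_i$. Its unexecuted past has height at most $h_i$, so $g\in Y$.

Partition $Y$ according to $c$ into blocks of $r$ periods, starting at $t_{i-1}$. Lemmas 3.1(a) and 3.2 give $\varphi_r(g)\le h_i/r$. Lemma 3.1(b) gives the condition on the homes. So $g\in S_i$, which proves the claim.

The controller therefore stops no later than the first iteration $k$ with $t_k\ge w^*$. Since $h_k\le t_{k-1}+1$, we have $\sum_{i\le k}h_i=t_k<2w^*$. It remains to sum the terms $\min(t_i,D)$ in Eq. (7).

Iterations with $h_i<h^*$ have $t_i<2h_i$, and together they contribute $O(w^*)$. There are at most $2w^*/h^*$ other iterations, and each contributes at most $\min(2w^*,D)$. Either $h^*>H/2$ or $h^*>D/(12q)$. So their total is $O(w^*(q+\min(w^*,D)/H))$, and the stated bound follows.

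Finally, executing the operations one at a time shows that $w^*=O(n|\Pi|)$. The number of iterations is therefore polynomial. □

## 5 Example: Programs that require a long horizon

The following example shows that the term $D/H$ is unavoidable. Let every station be the home of an agent, distinguish one agent $a_0$, and put $k=\lfloor D/4\rfloor$. The program consists of independent *stages*. In each stage, $a_0$ meets a uniformly random sequence of $k$ distinct other agents. Let $N$ be the total number of operations. They form a chain.

A clairvoyant scheduler can fetch all the partners of a stage in parallel. A controller with look-ahead $H$ knows only $H$ of them at a time.

**Theorem 5.1.** *On every homogeneous network, every controller with look-ahead $H$ has competitive ratio $\Omega(D/H)$. This holds for randomized controllers with unlimited computing power, and for arbitrarily long programs.*

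*Proof:* We may assume that $D$ exceeds a sufficiently large constant.

We first show that $w^*=O(N)$ for every outcome of the random program. Fix a shortest path of length $D$. For a given stage, choose $k+1$ stations on this path that are not homes of the stage's participants. Exchange the participants into these stations, with $a_0$ first and its partners following in order. The $k+1$ pairs are disjoint, so Lemma 2.1, applied to shortest paths, serves them in $O(D)$ periods.

Now move $a_0$ along the path by exchanges, executing each operation when the partner is adjacent. Then undo all the exchanges. A stage takes $O(D)=O(k)$ periods.

Next fix the random choices of the controller, and put $\rho=\lfloor D/(6\lceil4\gamma\rceil)\rfloor=\Omega(D)$. By Lemma 4.3, $U(\rho)\le\gamma B_{\min}(\rho)\le n/4$.

For $i>H$, operation $i$ is hidden until operation $i-H$ is completed. The positions of the agents at that moment are therefore determined by the first $i-1$ operations. Conditionally on these operations, the partner in operation $i$ is uniform over at least $n-k\ge3n/4$ agents. With probability at least $2/3$ it is farther than $\rho$ from $a_0$. In that event, (R2) implies that operation $i$ ends at least $\rho/2$ periods after operation $i-H$.

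Sum over $i=2H,3H,\dots$. The expected makespan is at least $(\lfloor N/H\rfloor-1)\rho/3$, which is $\Omega(ND/H)$ when $N\ge4H$. After averaging over the controller's random choices, some fixed program attains this bound. □

## 6 Discussion

Theorems 4.8 and 5.1 show that, on homogeneous networks, a look-ahead of $D/\operatorname{polylog}n$ layers is necessary and sufficient for a polylogarithmic competitive ratio. A controller that sees only the ready operations loses a factor $\Omega(D)$, however accurately it solves its single-leg subproblems. This bears on the scheme proposed in [6], and on routing heuristics such as [16] whose look-ahead window has a fixed size.

For whole programs, the closest published result known to us is that of Yuan and Zhang [23]. They show that the worst-case depth overhead of a graph is of the order of its routing number. Our guarantees are relative to the optimum of each individual program. Exact formulations such as [3] also address individual programs, but without polynomial running-time bounds. Light-cone arguments are a standard source of lower bounds for particular circuits; see, e.g., [19]. Theorem 4.6 shows that their iterated form is nearly tight for all programs on homogeneous networks. Corollary 4.7 is related to the work-preserving emulations of [11]. Those may replicate the computation, which is impossible for physical agents.

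Several ingredients have antecedents.

- Bounding completion times by counting ancestors, and peeling off tasks with few ancestors, appear in scheduling with communication delays [15, 18], where tasks may be duplicated. Polylogarithmic guarantees without duplication were obtained for a uniform delay in [7, 17]. Lemma 4.1 plays the role of the removal of duplication in [17].
- The sampling of reachability sets in Lemma 4.1 is in the spirit of [5, 20].
- Random intermediate destinations are due to Valiant and Brebner [21].
- The cells of Lemma 4.4 are a discrete form of the cubes of Christ [4].
- The forest rounding in Proposition 4.5 follows [14].

The central new step is the clock of Eq. (3). It makes all scales compatible at once, and so reduces the geometry of the problem to nested packing.

The results have definite limits. Some hypothesis on the network is needed for Theorem 4.6 to give a polylogarithmic factor. On a complete binary tree, take one layer of operations that pairs the agents of the left subtree with those of the right. Then $\theta=O(\log n)$, while $w^*=\Omega(n)$, because one agent of each pair must visit the root.

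Also, the intermediate milestones are prescribed in the description of [6], whereas our scheduler chooses the meeting places. Our theorems do not cover prescribed meeting places. Prescribed *final* destinations do separate from the rest of the problem. Our schedules return all agents home, and any schedule with final destinations also solves the single-leg problem. Appending a $\beta$-approximate single-leg schedule therefore adds $\beta$ to the ratio. Finally, we do not claim that the exponents of the logarithms are optimal.

## 7 Conclusions

For multi-leg trips with freely chosen meeting places, on vertex-transitive graphs and on grids of fixed dimension, we have shown that a greedy light-cone bound determines the optimal makespan up to a polylogarithmic factor. We have also determined, to the same accuracy, the best competitive ratio for every look-ahead, and attained it with a polynomial-time controller. It remains open whether comparable guarantees hold for prescribed meeting places, and whether a bound that combines light cones with cuts can treat networks with bottlenecks.

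## References

[1] N. Alon, F. R. K. Chung, and R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 7:513–530, 1994.

[2] I. Bansal, O. Günlük, and R. Shapley. Parallel token swapping for qubit routing. Preprint, 2024.

[3] K. E. C. Booth. Constraint programming models for depth-optimal qubit assignment and SWAP-based routing. In *Proc. CP*, 2023.

[4] M. Christ. A T(b) theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.*, 60/61:601–628, 1990.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.*, 55:441–453, 1997.

[6] G. Daugherty, S. Reveliotis, and G. Mohler. A customized dual ascent algorithm for a class of traffic coordination problems. Manuscript, Georgia Institute of Technology.

[7] S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, and Y. Zhang. Scheduling with communication delays via LP hierarchies and clustering. In *Proc. FOCS*, 2020.

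[8] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM J. Comput.*, 48:1727–1762, 2019.

[9] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *J. Algorithms*, 17:409–423, 1994.

[10] C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.

[11] R. R. Koch, F. T. Leighton, B. M. Maggs, S. B. Rao, A. L. Rosenberg, and E. J. Schwabe. Work-preserving emulations of fixed-connection networks. *J. ACM*, 44:104–147, 1997.

[12] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14:167–186, 1994.

[13] F. T. Leighton, B. M. Maggs, and A. W. Richa. Fast algorithms for finding O(congestion + dilation) packet routing schedules. *Combinatorica*, 19:375–401, 1999.

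[14] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming*, 46:259–271, 1990.

[15] R. Lepère and C. Rapine. An asymptotic O(ln ρ / ln ln ρ)-approximation algorithm for the scheduling problem with duplication on large communication delay graphs. In *Proc. STACS*, 2002.

[16] G. Li, Y. Ding, and Y. Xie. Tackling the qubit mapping problem for NISQ-era quantum devices. In *Proc. ASPLOS*, pages 1001–1014, 2019.

[17] B. Maiti, R. Rajaraman, D. Stalfa, Z. Svitkina, and A. Vijayaraghavan. Scheduling precedence-constrained jobs on related machines with communication delay. In *Proc. FOCS*, 2020.

[18] C. H. Papadimitriou and M. Yannakakis. Towards an architecture-independent analysis of parallel algorithms. *SIAM J. Comput.*, 19:322–328, 1990.

[19] D. Rosenbaum. Optimal quantum circuits for nearest-neighbor architectures. arXiv:1205.0036, 2012.

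[20] W. Schudy. Finding strongly connected components in parallel using O(log² n) reachability queries. In *Proc. SPAA*, 2008.

[21] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proc. STOC*, 1981.

[22] S. Win. On a connection between the existence of k-trees and the toughness of a graph. *Graphs and Combinatorics*, 5:201–205, 1989.

[23] P. Yuan and S. Zhang. Full characterization of the depth overhead for quantum circuit compilation with arbitrary qubit connectivity constraint. *Quantum*, 9:1757, 2025.
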